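\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Cube-Root Kurtosis Law for Timescale Confidence Intervals\\
in Linear Processes with Unknown Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The asymptotic variance of an autocorrelation-based timescale estimate in a linear process does not depend on the innovation law. We show that this invariance is lost when coverage is required for every filter, and we determine the cost up to constant factors. For independent, identically distributed standardized innovations with fourth moment at most a known $\kappa$ and sixth moment at most $\kappa\sqrt T$, we construct a bandwidth-free confidence set that is valid at sample size $T$ for every square-summable filter and up to $T/2$ fitted lags. When the mean is unknown, the target is the projection of the mean-removed spectrum. At a Gaussian first-order autoregression with timescale $\tau\geq1$, with at least $\tau$ lags fitted, the relative length of the set as $T\to\infty$ is of order $(\tau/T)^{1/2}(1+\kappa/\tau)^{1/3}$. No valid procedure improves this order in the local minimax sense, even if the autocorrelation is known to be exactly exponential. This lower bound uses innovation laws that vary with $T$. For fixed innovation laws arbitrarily close to the normal, we prove a separate result: any interval that agrees to first order with the oracle fixed-lag Wald interval at one regular Gaussian process undercovers along filters with the same spectral density. The constants in our procedure are not optimized for practical use.
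\end{abstract}

\section{Introduction}
A timescale summarizes temporal dependence by the decay rate of the exponential closest to the autocorrelation function (ACF). In functional imaging, the recorded signal is naturally described as a random drive passed through a filter and observed with noise. The drive need not be Gaussian, and the filter is not known. The practical question is which coverage statements survive these two uncertainties together.

Riegner et al.~\cite{Riegner} define the timescale as a least-squares projection of the first $K$ autocorrelations. Sim~\cite{Sim} shows that its sandwich variance requires the full curvature of the criterion, and that a fixed-bandwidth heteroskedasticity- and autocorrelation-consistent (HAC) estimator leaves a further coverage error. That analysis holds the process and $K$ fixed. It lists non-Gaussianity, hemodynamic convolution, and the default $K=\lfloor T/100\rfloor$ as unassessed, and suggests comparisons with adaptive bandwidths and the bootstrap. We ask what any such procedure can achieve.

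For a fixed linear process with short memory, Bartlett's covariance formula for sample autocorrelations is free of the innovation law \cite{Bartlett,AW}. Intervals for more general processes rest on weak-dependence conditions \cite{RT,Shao,HPZ}, and uniformity in persistence is available for autoregressive models \cite{Mikusheva}. Known obstructions to uniform inference include rare observations that the sample misses \cite{BS} and unrestricted behavior of the spectrum near frequency zero \cite{Potscher,PP}. Jirak and Wu~\cite{JW} give recent lower bounds for studentized means. In our lower bounds, by contrast, the spectrum can be exactly autoregressive, and deleting the rare innovations would not change the ACF. The closest precursor is the work of Bickel and B\"uhlmann~\cite{BB}, who showed that limits of linear processes can contain independent Gaussian and Poisson-sum components. We use both mechanisms at the $T^{-1/2}$ scale.

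We first construct a confidence set with finite-sample coverage for all filters, given bounds on the fourth and sixth innovation moments (Theorem~\ref{thm:valid}). We then show that, near Gaussian autoregressions, a kurtosis bound $\kappa$ multiplies the best attainable asymptotic length by a factor of order $(1+\kappa/\tau)^{1/3}$ (Theorem~\ref{thm:cube}). Bartlett's formula suggests the exponent $0$, and a worst-case variance bound gives $1/2$. Finally, we show that intervals equivalent to the oracle Wald interval cannot be calibrated over all filters, even for one fixed, nearly normal innovation law (Theorem~\ref{thm:wald}). The upper bound uses a form of Nash's inequality \cite{Nash}. The lower bounds use the second-moment method for mixtures \cite{IS}, with a prior on the phase of the filter.

\section{Autocorrelation projection under an unknown filter}
\subsection{Model and target}
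Frequency integrals are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. For a real sequence $a$, write $\widetilde a(\lambda)=\sum_ja_je^{-ij\lambda}$. A spectral density $f$ gives $\gamma_k=\int e^{ik\lambda}f$ and $\rho_k=\gamma_k/\gamma_0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

\begin{assumption}[The class $\mathcal L_T(\kappa)$]\label{ass}
For $\kappa\geq4$,
\[
 X_t=\mu+\sum_{j\in\mathbb Z}a_j\eps_{t-j}+\sum_{j\in\mathbb Z}a'_j\eta_{t-j},
\]
where $a,a'\in\ell^2(\mathbb Z)$ are not both zero, $\eta$ is standard normal white noise, and $\eps$ is an independent i.i.d.\ sequence with
\[
 \E\eps_0=0,\qquad \E\eps_0^2=1,\qquad
 \E\eps_0^4\leq\kappa,\qquad \E\eps_0^6\leq\kappa\sqrt T .
\]
\end{assumption}
The second sum allows observation noise, and our lower bounds hold with $a'=0$. Long memory and roots arbitrarily near the unit circle are included. Any fixed law with a finite sixth moment satisfies the last condition for large $T$.

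Let $\mathcal P\subset(-1,1)$ be a compact interval. As in \cite{Sim}, an interior minimizer $p^\star$ of $\sum_{k=1}^K(\rho_k-p^k)^2$ over $\mathcal P$ is a zero of
\[
 G(p;\rho)=\sum_{k=0}^Kb_k(p)\rho_k,\qquad
 b_k(p)=kp^{k-1}\ \ (k\geq1),\qquad b_0(p)=-\sum_{k=1}^Kkp^{2k-1}.
\]
The timescale is $-1/\log|p^\star|$, and the full curvature is $A=-\partial_pG(p^\star;\rho)$. Put $B(p)=\sum_{k=0}^K|b_k(p)|$.

Let $n=T-K$, and label the observations $X_{1-K},\ldots,X_n$. For $1\leq t\leq n$, let $u_t$ and $v_t(p)$ be centered versions of $X_t$ and $\sum_kb_k(p)X_{t-k}$. If $\mu$ is known, subtract expectations and set $f^\circ=f$. If $\mu$ is unknown, subtract averages over $1\leq t\leq n$ and set
\[
 f^\circ=(1-|D_n|^2/n^2)f,\qquad D_n(\lambda)=\sum_{t=1}^ne^{it\lambda}.
\]
Let $\gamma^\circ$ and $\rho^\circ$ correspond to $f^\circ$. Some such modification is needed because a sufficiently slow component cannot be distinguished from the mean. For bounded $f$, $\sup_k|\rho_k^\circ-\rho_k|=O(1/n)$.

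\subsection{Finite-sample coverage}
With $\omega_j=2\pi j/n$ and $I_j=n^{-1}|\sum_tu_te^{-it\omega_j}|^2$, $0\leq j<n$, define
\[
 Q_p=\sum_{t=1}^nu_tv_t(p),\quad
 R_p=\sum_{t=1}^ne^{it\omega_1}u_tv_t(p),\quad
 \widehat J_1=\frac1{\sqrt n}\sum_jI_j,\quad
 \widehat J_2=\Bigl(\sum_jI_j^2\Bigr)^{1/2}.
\]
Under either centering, $\E Q_p=n\gamma_0^\circ G(p;\rho^\circ)$. The statistic $R_p$ measures the drift of the score across the recording. It is the first member of an orthogonal sample in the sense of \cite{SubbaRao}. Set
\begin{equation}\label{eq:set}
 s_p=B(p)\widehat J_2+
 \Bigl[\kappa B(p)^2\widehat J_1^{\,2}\{B(p)\widehat J_2+|R_p|\}\Bigr]^{1/3},
 \qquad
 \mathcal C=\{p\in\mathcal P:|Q_p|\leq c_\alpha s_p\},
\end{equation}
with the convention that $\mathcal C=\mathcal P$ if $n<c_\alpha\kappa^2$.

\begin{theorem}[Coverage for every filter]\label{thm:valid}
For each $\alpha\in(0,1)$ there is a constant $c_\alpha$, depending only on $\alpha$, with the following property. For all $T\geq4$, $1\leq K\leq T/2$, and $\kappa\geq4$, every process in $\mathcal L_T(\kappa)$, and every zero $p^\circ\in\mathcal P$ of $G(\cdot;\rho^\circ)$,
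\[
 \PP(p^\circ\in\mathcal C)\geq1-\alpha .
\]
\end{theorem}
\begin{proof}
Fix $p=p^\circ$, so that $\E Q_p=0$, and rescale the weights so that $B(p)=1$. Define $J_1\leq J_2$ by replacing $I_j$ with $m_j=\E I_j$ in $\widehat J_1,\widehat J_2$. Appendix~\ref{app:reduction} gives a real sequence $h$ such that, with
\[
 H_r(j)=\sum_{t=1}^ne^{irt\omega_1}h_{t-j},\qquad
 S_r=\sum_jH_r(j)(\eps_j^2-1),\qquad r=0,1,
\]
we have
\begin{equation}\label{eq:reduction}
 \sqrt n\,\|h\|_1\leq CJ_1,\qquad \E|Q_p-S_0|+\E|R_p-S_1|\leq CJ_2 .
\end{equation}

We first bound $H_0$ by $H_1$. The functions $|D_n(\lambda)\sin(\lambda/2)|$ and $|D_n(\lambda+\omega_1)\sin\{(\lambda+\omega_1)/2\}|$ are equal. Hence $|D_n(\lambda)|\leq\{1+\pi^2/(n|\lambda|)\}|D_n(\lambda+\omega_1)|$. Splitting $\|H_0\|_2^2=\int|D_n|^2|\widetilde h|^2$ at $|\lambda|=1/(n\ell)$ gives, for $\ell\geq1$,
\[
 \|H_0\|_2^2\leq(1+\pi^2\ell)^2\|H_1\|_2^2+n\|h\|_1^2/\ell .
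\]
Young's inequality gives $\|H_1\|_2^2\leq n\|h\|_1^2$, so we may take $\ell^3=n\|h\|_1^2/\|H_1\|_2^2$, the case $h=0$ being trivial. Thus $\|H_0\|_2^3\leq CJ_1^2\|H_1\|_2$. With $\sigma^2=\Var(\eps_0^2)\leq\kappa$ and $\sigma_r^2=\E|S_r|^2=\sigma^2\|H_r\|_2^2$, this reads
\begin{equation}\label{eq:nash}
 \sigma_0^3\leq CJ_1^2\,\sigma^2\sigma_1 .
\end{equation}

Suppose $\sigma_1>0$. The real or the imaginary part of $S_1$ has variance at least $\sigma_1^2/2$. Also $\max_j|H_1(j)|\leq CJ_1/\sqrt n$ and $\E|\eps_0^2-1|^3\leq C\kappa\sqrt n$. The Berry--Esseen theorem therefore gives
\[
 \PP(|S_1|\leq x\sigma_1)\leq Cx+\frac{C\kappa J_1}{\sigma^2\sigma_1},\qquad x>0 .
\]
If the last term exceeds $\alpha/12$, then $\sigma^2\sigma_1\leq C_\alpha\kappa J_1$. Otherwise $\sigma_1\leq C_\alpha|S_1|$ with probability at least $1-\alpha/6$. In all cases,
\begin{equation}\label{eq:anti}
 \PP\{\sigma^2\sigma_1\leq C_\alpha\kappa(J_1+|S_1|)\}\geq1-\alpha/6 .
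\end{equation}

Appendix~\ref{app:small} shows that
\begin{equation}\label{eq:small}
 \PP(\widehat J_r\leq xJ_r)\leq C\sqrt x+\frac{C\kappa}{x^2\sqrt n},\qquad r=1,2 .
\end{equation}
For $n\geq C_\alpha\kappa^2$, \eqref{eq:reduction}, \eqref{eq:small}, and Markov's inequality show that each of
\begin{gather*}
 |S_0|\leq C_\alpha\sigma_0,\qquad |Q_p-S_0|\leq C_\alpha J_2,\qquad
 |R_p-S_1|\leq C_\alpha J_2,\\
 J_1\leq C_\alpha\widehat J_1,\qquad J_2\leq C_\alpha\widehat J_2
\end{gather*}
fails with probability at most $\alpha/6$. On the intersection of these five events and the event in \eqref{eq:anti}, inequality \eqref{eq:nash} gives $|Q_p|\leq C_\alpha s_p$.
\end{proof}

\subsection{Length at Gaussian processes}
The length depends on the full curvature and on the correlation time $\tau_2=\sum_{k\in\mathbb Z}\rho_k^2$. When $K\to\infty$, the quantities $G$, $A$, and $B$ below denote the corresponding infinite sums.

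\begin{proposition}[Length bound]\label{prop:length}
Let the data be Gaussian with spectral densities $f_T$ converging uniformly to a bounded $f$ with $\int f>0$. Let $\kappa$ be fixed, and let $K\leq T/2$ be constant or tend to infinity. Suppose that the limiting $G$ has a single zero $p^\star$ in $\mathcal P$, that this zero is interior, and that $A>0$. Then, for $x>0$,
\[
 \limsup_{T\to\infty}\PP\Bigl\{\operatorname{diam}\mathcal C>
 xC_\alpha\frac{B(p^\star)}{A}\Bigl(\frac{\tau_2}T\Bigr)^{1/2}
 \Bigl(1+\frac\kappa{\tau_2}\Bigr)^{1/3}\Bigr\}\leq\frac1x .
\]
\end{proposition}
\begin{proof}
Write $Q_p=\sum_kb_k(p)Q^{(k)}$ and $R_p=\sum_kb_k(p)R^{(k)}$. Uniformly in $k$, the means of $Q^{(k)}$ and $R^{(k)}$ are $n\int e^{ik\lambda}f_T+O(1)$ and $O(1)$. Their variances are at most $2n\int f_T^2\sim2n\gamma_0^2\tau_2$. Moreover $\E\widehat J_2^{\,2}\leq3\sum_jm_j^2\leq3n\int f_T^2$ and $\E\widehat J_1\leq\sqrt n\int f_T$.

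The sums $\sum_k\sup_{\mathcal P}(|b_k|+|b_k'|)$ are bounded in $K$. Hence $Q_p-\E Q_p$, $R_p$, their derivatives in $p$, and $s_p$ are $O_p(\sqrt n)$ uniformly on $\mathcal P$. The population estimating functions converge in $C^1(\mathcal P)$, so for large $T$ they have a single zero $p_T\to p^\star$. It follows that $\sup_{p\in\mathcal C}|p-p_T|=O_p(n^{-1/2})$ and that, uniformly on $\mathcal C$,
\[
 n\gamma_0A|p-p_T|\leq|Q_{p_T}|+c_\alpha s_{p_T}+o_p(\sqrt n).
\]
By H\"older's inequality, the first two terms on the right have expectation at most $C_\alpha B(p^\star)\gamma_0(n\tau_2)^{1/2}(1+\kappa/\tau_2)^{1/3}$ for large $T$. Markov's inequality completes the proof.
\end{proof}

\section{Hidden kurtosis and the cube-root law}
\subsection{Filters with random phase}\label{sec:phase}
From now on the mean is known to be zero, and the observations are $X_1,\ldots,X_T$. Let $\Sigma(f)$ be the $T\times T$ covariance matrix of the spectral density $f$. For a filter $g$, let $L_g$ be the matrix $(g_{t-j})$ with rows $1\leq t\leq T$.

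The first lemma completes a given filter to one with a prescribed spectrum. Gaussian components of this kind appear in \cite{BB}. The construction in Appendix~\ref{app:completion} also keeps the spectrum exact.

\begin{lemma}[Completion]\label{lem:completion}
Let $f$ be a continuous positive spectral density, and let $g$ be a real filter with $|\widetilde g|^2\leq f/2$. Let $\eps$ be i.i.d.\ and standardized, with $\eps_0$ the sum of a nondegenerate normal variable and an independent variable. Let $\zeta$ be an independent centered Gaussian process with spectral density $f-|\widetilde g|^2$. For each $T$, the law of $(g*\eps+\zeta)_{1\leq t\leq T}$ is a total-variation limit of laws of $(a*\eps)_{1\leq t\leq T}$ with $|\widetilde a|^2=f$.
\end{lemma}

Fix a real Schwartz function $w$ with $\int_{\mathbb R}w(x)^2dx=1$ whose transform $\widetilde w(y)=\int_{\mathbb R}w(x)e^{-ixy}dx$ is supported in $(-\pi,\pi)$. Put $w_*=\sup|\widetilde w|^2\geq1$. For odd $N$, let $\xi=(\xi_k)_{|k|<N/2}$ be independent uniform signs. Set $z_0=\xi_0$ and $z_k=\bar z_{-k}=(\xi_k+i\xi_{-k})/\sqrt2$ for $0<k<N/2$, and define the real filter
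\begin{equation}\label{eq:phase}
 q_j=\frac{w(j/N)}{N}\sum_{|k|<N/2}z_ke^{2\pi ijk/N},\qquad j\in\mathbb Z .
\end{equation}
Poisson summation gives $\widetilde q(\lambda)=\sum_{k\in\mathbb Z}z_k\widetilde w(N\lambda-2\pi k)$, with $z$ extended periodically. The summands have disjoint supports, and $|z_k|=1$. Thus $|\widetilde q|^2$ is nonrandom, bounded by $w_*$, and $2\pi/N$-periodic with mean one. Its Fourier coefficients vanish off the multiples of $N$. The filter is linear in $\xi$, and
\begin{equation}\label{eq:qcov}
 \E q_jq_{j'}=N^{-1}w(j/N)w(j'/N)\mathbf 1\{j\equiv j'\bmod N\}.
\end{equation}

\subsection{The optimal length}
For a set $\mathcal D$ of timescales, put $\operatorname{len}\mathcal D=\log(\sup\mathcal D/\inf\mathcal D)$, with value zero for the empty set. Call a sequence of stationary Gaussian AR(1) processes \emph{local at $\tau$} if its coefficients tend to $e^{-1/\tau}$ and its innovation variances tend to one.

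\begin{theorem}[Cube-root law]\label{thm:cube}
Fix $0<\alpha\leq1/5$, $\tau\geq1$, and $\kappa\geq4$, and put
\[
 r_T=\Bigl(\frac\tau T\Bigr)^{1/2}\Bigl(1+\frac\kappa\tau\Bigr)^{1/3}.
\]
\begin{enumerate}
\item[(i)] Let $\mathcal P\subset(0,1)$ contain $e^{-1/\tau}$ in its interior. Let $\tau\leq K\leq T/2$, with $K$ constant or tending to infinity, and let $\mathcal D_T=\{-1/\log p:p\in\mathcal C\}$. Under every sequence local at $\tau$,
\[
 \limsup_{T\to\infty}\PP(\operatorname{len}\mathcal D_T>C_\alpha r_T)\leq1/4 .
\]
\item[(ii)] Let $\mathcal D_T$ be any confidence sets with asymptotic coverage at least $1-\alpha$, uniformly over those members of $\mathcal L_T(\kappa)$ that have $\rho_k=e^{-|k|/\tau'}$ for all $k$, with $\tau'$ in a fixed neighborhood of $\tau$. Under some sequence local at $\tau$,
\[
 \liminf_{T\to\infty}\PP(\operatorname{len}\mathcal D_T\geq c\,r_T)\geq1/2 .
\]
\end{enumerate}
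The constants $c>0$ and $C_\alpha$ do not depend on $\tau$ or $\kappa$.
\end{theorem}
By Theorem~\ref{thm:valid}, the sets in (i) satisfy the coverage requirement in (ii).

\begin{proof}
Put $p=e^{-1/\tau}$. For (i), the limiting $G$ has the single zero $p$ in $(0,1)$. We have $\tau_2=\coth(1/\tau)\in[\tau,2\tau]$, $B(p)\leq C\tau^2$, and $A=\sum_{k\leq K}k^2p^{2k-2}\geq c\tau^3$. Since $d\log\tau/dp\leq e\tau$, Proposition~\ref{prop:length} gives (i).

For (ii), we construct processes with timescale $\tau$ whose average law is close to that of a Gaussian autoregression with a randomly displaced timescale. All limits hold $\tau$ and $\kappa$ fixed. We use the bound
\begin{equation}\label{eq:tv}
 d_{\rm TV}\{N(0,\Sigma_1),N(0,\Sigma_2)\}
 \leq\tfrac32\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|_F
\end{equation}
for positive definite matrices \cite[Theorem~1.1]{DMR}.

\emph{The Gaussian family.} Let $f=|1-pe^{i\lambda}|^{-2}$, $\Sigma=\Sigma(f)$, and $\vartheta=1/(4w_*)$. Define
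\[
 \frac1{f_\theta}=\frac1f-\frac{\vartheta\theta}{f(0)\sqrt T},\qquad
 \dot f=\frac{\vartheta f^2}{f(0)} .
\]
For bounded $\theta$ and large $T$, $f_\theta=f+\theta\dot f/\sqrt T+O(1/T)$ is an AR(1) spectral density. Denote its Gaussian law by $P_\theta$ and its timescale by $\tau_\theta$. Then $\sinh^2\{1/(2\tau_\theta)\}=(1-\vartheta\theta/\sqrt T)\sinh^2\{1/(2\tau)\}$. Since $\tau\geq1$, for large $T$,
\begin{equation}\label{eq:shift}
 |\log\tau_\theta-\log\tau|\geq c|\theta|/\sqrt T .
\end{equation}
Let $m=\lfloor\sqrt T\rfloor$. Let $\beta$ be the filter with transfer function $\sqrt\vartheta(1-p)(1-pe^{-i\lambda})^{-2}$, truncated after lag $m$. Then $|\widetilde\beta|^2\to\dot f$ uniformly. For large $T$, the eigenvalues of $L_\beta^\top\Sigma^{-1}L_\beta$ lie in $[0,1]$. The AR(1) precision matrix satisfies $\Sigma^{-1}\preceq\Sigma(1/f)$, and $\Sigma(1/f)$ is tridiagonal. Therefore
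\begin{equation}\label{eq:info}
 \frac1T\|L_\beta^\top\Sigma^{-1}L_\beta\|_F^2
 \leq\frac1T\tr\{\Sigma(1/f)\Sigma(|\widetilde\beta|^2)\}
 \longrightarrow\int\frac{\dot f}f=\vartheta\,\frac{1-p}{1+p}<\frac1\tau .
\end{equation}
If $\kappa\leq\tau$, take $\theta=c\sqrt\tau$ with $c$ small. Then $d_{\rm TV}(P_0,P_\theta)\leq0.05$ for large $T$, by \eqref{eq:tv} and \eqref{eq:info}. Under $P_0$, the set contains both $\tau$ and $\tau_\theta$ with probability at least $0.55-o(1)$, and \eqref{eq:shift} proves (ii). Assume henceforth that $\kappa>\tau$.

\emph{The non-Gaussian processes.} Put
\[
 s^2=\sqrt T/2,\qquad \nu=4(\kappa-3)/T,\qquad v=\nu s^2 .
\]
At each integer time, place an independent Poisson($\nu$) number of spikes with independent symmetric values $\pm s$. Let $\eps'_j$ be their sum at time $j$, and set $\eps_j=\sqrt{1-v}\,\eta_j+\eps'_j$. Then $\E\eps_0^4=\kappa$ and $\E\eps_0^6=15+(\kappa-3)(15+\sqrt T/2)$, so Assumption~\ref{ass} holds for large $T$.

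Let $\ell=C_0(\kappa/\tau)^{1/3}$, where $C_0\geq2$ is a large absolute constant. Take odd $N$ with $N/T\to\ell$, and let $g=\beta*q$. For large $T$, $|\widetilde g|^2\leq f/2$. Let $\overline P$ be the law of $g*\eps+\zeta$ in Lemma~\ref{lem:completion}, averaged over $\xi$. That lemma and the coverage requirement give
\begin{equation}\label{eq:cover}
 \overline P(\tau\in\mathcal D_T)\geq1-\alpha-o(1).
\end{equation}

The Gaussian part of $g*\eps+\zeta$ has spectral density $f-v|\widetilde g|^2$. Since $N>T+m$, we have $\Sigma(|\widetilde g|^2)=L_\beta L_\beta^\top$. Thus $\overline P$ is the law of $\zeta'+L_\beta(\eta+Z)$. Here $\zeta'$ is an independent Gaussian vector with covariance $\Sigma-(1+v)L_\beta L_\beta^\top$, and $Z=(q*\eps')_{1-m\leq t\leq T}$.

Partition $\mathbb Z$ into blocks of length $m$, and let $\mathcal F$ record the number of spikes in each block. By \eqref{eq:qcov} and the symmetry of the spikes, $\Delta=\E(ZZ^\top\mid\mathcal F)$ is diagonal. Appendix~\ref{app:spikes} proves that
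\begin{equation}\label{eq:spikes}
 d_{\rm TV}\{\operatorname{Law}(\eta+Z\mid\mathcal F),N(0,I+\Delta)\}\to_p0 .
\end{equation}
With $W_t=\sqrt T(\Delta_{tt}-v)$, the conditional law of the data is therefore within $o_p(1)$ of
\begin{equation}\label{eq:modulated}
 N\bigl(0,\ \Sigma+T^{-1/2}L_\beta\diag(W_t)L_\beta^\top\bigr).
\end{equation}

\emph{A large level with little drift.} Let $\Pi_j$ be the number of spikes at time $j$. Then $W_t=\sum_j\phi_t(j)(\Pi_j-\nu)$, where $\phi_t(j)$ is the average of $(T/2N)w\{(t-j')/N\}^2$ over $j'$ in the block of $j$. Riemann sums give, for large $T$ and $1-m\leq t\leq T$,
\[
 c\kappa/\ell\leq\Var W_1\leq C\kappa/\ell,\qquad
 \E(W_t-W_1)^2\leq C\kappa/\ell^3,\qquad \max_j\phi_1(j)\leq C/\ell .
\]
The first bound gives $\Var W_1\geq cTr_T^2$. By the third, the Berry--Esseen error for $W_1$ is at most $C(\kappa\ell)^{-1/2}$. For $C_0$ large and $c_1$ small, the event
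\[
 \mathcal E=\{c_1\sqrt T\,r_T\leq|W_1|\leq10(\Var W_1)^{1/2}\}
\]
thus has probability at least $0.95$. On $\mathcal E$, $W_1$ is bounded as $T\to\infty$.

For any vector $x$,
\[
 \|\Sigma^{-1/2}L_\beta\diag(x)L_\beta^\top\Sigma^{-1/2}\|_F^2
 =\sum_{t,t'}x_tx_{t'}(L_\beta^\top\Sigma^{-1}L_\beta)_{tt'}^2 .
\]
Apply this with $x_t=W_t-W_1$. Since $W_t\geq-v\sqrt T$, the covariance matrices involved dominate $\Sigma/2$ for large $T$. By \eqref{eq:tv} and \eqref{eq:info}, replacing every $W_t$ in \eqref{eq:modulated} by $W_1$ costs at most $C\{\kappa/(\ell^3\tau)\}^{1/2}=CC_0^{-3/2}\leq0.02$ in expected total variation. The resulting law has spectral density $f+W_1|\widetilde\beta|^2/\sqrt T$. On $\mathcal E$, it is within $o(1)$ of $P_{W_1}$, again by \eqref{eq:tv}.

Equation~\eqref{eq:cover} now gives $\E\{\mathbf 1_{\mathcal E}P_{W_1}(\tau\notin\mathcal D_T)\}\leq\alpha+0.02+o(1)$. Hence there is a bounded sequence $\theta_T$ with $|\theta_T|\geq c_1\sqrt T\,r_T$ and $P_{\theta_T}(\tau\notin\mathcal D_T)\leq0.24+o(1)$. Under $P_{\theta_T}$, the set also contains $\tau_{\theta_T}$ with probability at least $0.8-o(1)$. It contains both values with probability at least $0.56-o(1)$, and \eqref{eq:shift} proves (ii).
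\end{proof}

The same balance governs both bounds. An impulse response spread over $\ell T$ lags produces a fluctuation of variance $\kappa/\ell$ in the scaled local spectrum. Its drift across the recording has variance $\kappa/\ell^3$, and the Gaussian sampling variance on this scale is $\tau$. The largest fluctuation with undetectable drift has $\ell^3\asymp\kappa/\tau$.

\section{Wald coverage under a fixed innovation law}
The innovations in Theorem~\ref{thm:cube}(ii) have rare spikes whose size grows with $T$. Wald calibration fails without them. For $0<d<1$, let $F_d$ be the law of $\sqrt{1+\delta}\,\eta_0$, where $\delta$ is uniform on $[-d,d]$ and independent of $\eta_0\sim N(0,1)$. This law is smooth, symmetric, and sub-Gaussian, with kurtosis $3+d^2$.

Fix $K$, and let $P_0$ be a mean-zero Gaussian process with a continuous positive spectral density $f$. Suppose that it satisfies \cite[Assumption~2.1]{Sim}; in particular, $p^\star$ is the unique minimizer, is interior, and has $A>0$. Put $\psi(\lambda)=\sum_kb_k(p^\star)\cos k\lambda$, and let $\Psi$ be the $T\times T$ Toeplitz matrix with symbol $\psi$. By \cite[Theorem~2.2]{Sim}, the least-squares estimator satisfies
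\begin{equation}\label{eq:sim}
 \sqrt T(\widehat p-p^\star)=\frac{X^\top\Psi X}{\gamma_0A\sqrt T}+o_p(1)
 \xrightarrow{d}N\Bigl(0,\frac\Omega{A^2}\Bigr),\qquad
 \Omega=\frac2{\gamma_0^2}\int\psi^2f^2 .
\end{equation}

\begin{theorem}[Undercoverage of Wald-equivalent intervals]\label{thm:wald}
Let $\alpha\in(0,1)$, and let $\mathcal I_T$ be any intervals whose endpoints under $P_0$ are
\[
 \widehat p\pm z_{1-\alpha/2}\sqrt{\Omega/T}/A+o_p(T^{-1/2}).
\]
For every $d\in(0,1)$, there are filters $a^{(T)}$ with $|\widetilde a^{(T)}|^2=f$ such that, for $X=a^{(T)}*\eps$ with i.i.d.\ innovations of law $F_d$,
\[
 \limsup_{T\to\infty}\PP(p^\star\in\mathcal I_T)<1-\alpha .
\]
\end{theorem}
\begin{proof}
Since $\int\psi|1\pm e^{i\lambda}|^2=2b_0\pm1$, we can choose a filter $\beta$ proportional to $(1,\pm1)$ with $\int\psi|\widetilde\beta|^2\neq0$. Scale it so that $w_*\sup|\widetilde\beta|^2=\vartheta\min f$, where $\vartheta\leq1/2$ is a small absolute constant. Take $N=2T+1$ in \eqref{eq:phase} and $g=\beta*q$. Let $\overline P$ be the law in Lemma~\ref{lem:completion}, averaged over $\xi$. The lemma applies because $F_d$ has a normal component of variance $1-d$. Given $\xi$ and the variance perturbations $\delta=(\delta_j)$, the data are Gaussian with covariance
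\[
 \Sigma_\delta=\Sigma+L_g\diag(\delta)L_g^\top,\qquad \Sigma=\Sigma(f).
\]
Appendix~\ref{app:contiguity} proves that
\begin{equation}\label{eq:chi}
 \sup_T\E_{P_0}(d\overline P/dP_0)^2<\infty .
\end{equation}

Put $V_0=2\tr(\Psi\Sigma)^2\sim T\gamma_0^2\Omega$ and $z=z_{1-\alpha/2}$. By \eqref{eq:sim}, the events $\{p^\star\in\mathcal I_T\}$ and $\{|X^\top\Psi X|\leq z\sqrt{V_0}\}$ differ by a set of vanishing $P_0$-probability. By \eqref{eq:chi}, that set also has vanishing $\overline P$-probability.

Let $M=L_g^\top\Psi L_g$. The conditional variance of $X^\top\Psi X$ is
\[
 2\tr(\Psi\Sigma_\delta)^2=V_0+4\sum_j\delta_j(L_g^\top\Psi\Sigma\Psi L_g)_{jj}
 +2\sum_{i,j}\delta_i\delta_jM_{ij}^2 .
\]
Both matrices on the right have bounded norm and rank at most $T$, so this expression has variance $O(T)$ given $\xi$. It therefore equals $V_0(1+Y_T)+O_p(\sqrt T)$, where $Y_T=2d^2\sum_jM_{jj}^2/(3V_0)$ is nonnegative and uniformly bounded. Conditionally on $(\xi,\delta)$, the quadratic form is a sum of independent chi-squared variables with bounded weights, and is asymptotically normal. A normal law of given variance puts the most mass on a symmetric interval when its mean is zero. Hence
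\begin{equation}\label{eq:under}
 \overline P(p^\star\in\mathcal I_T)\leq\E\bigl\{2\Phi\bigl(z/\sqrt{1+Y_T}\bigr)-1\bigr\}+o(1).
\end{equation}
By \eqref{eq:qcov}, uniformly in $j$,
\[
 \E M_{jj}=\Bigl(\int\psi|\widetilde\beta|^2\Bigr)\frac1N\sum_{t=1}^Tw\{(t-j)/N\}^2+O(1/T).
\]
The analytic function $w$ vanishes on no interval. Summing $(\E M_{jj})^2$ over $|j|\leq T$ thus gives $\liminf\E Y_T>0$. Since $Y_T$ is bounded, the right side of \eqref{eq:under} has upper limit below $1-\alpha$. For each $T$, choose a value of $\xi$ with coverage at most the average, and apply Lemma~\ref{lem:completion} with error $1/T$.
\end{proof}

\section{Discussion}
\subsection{Implications for autocorrelation-based inference}
Theorem~\ref{thm:wald} applies to the full-curvature Wald interval with any long-run variance estimator that is consistent at $P_0$. It also applies to any bootstrap interval with the same first-order endpoints, and to the oracle interval itself. The adverse processes have the same spectrum, target, and curvature as $P_0$. Bandwidth selection therefore cannot remove the coverage error.

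Uniform coverage is nevertheless attainable under the moment bounds, including with the default $K=\lfloor T/100\rfloor$. Its cost depends on kurtosis relative to the timescale in sampling units. Near an autoregression with $\kappa\leq\tau$, the attainable length has the order of the parametric Gaussian length. When $\kappa\gg\tau$, it is larger by a factor of order $(\kappa/\tau)^{1/3}$, although the observed data are Gaussian. In particular, the kurtosis bound cannot be replaced by an estimate from the same recording without losing uniformity. The lower bound uses exactly exponential ACFs, so it applies equally to the time-domain timescale of \cite{Riegner}.

\subsection{Limitations}
The constant $c_\alpha$ obtained from the proof is large, and we report no simulations. The length results are asymptotic with $\tau$ and $\kappa$ fixed, and they identify the optimum only up to constants. We have not proved that the exponent $1/3$ is necessary when the innovation law is held fixed. Theorem~\ref{thm:wald} gives a coverage deficit in that setting, but the deficit may be small.

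The adverse filters are two-sided and spread their energy over at least the order of $T$ lags. Prior knowledge of a short impulse response would exclude them. With an unknown mean, the finite-sample guarantee concerns the projection of $\rho^\circ$. Nonlinear and nonstationary processes are not treated.

\subsection{Conclusion}
An unknown filter can convert innovation kurtosis into a nearly constant displacement of the apparent timescale. Bartlett's formula omits this displacement, and a single recording reveals only its drift. Under Assumption~\ref{ass}, using that drift gives valid confidence sets whose length at Gaussian autoregressions has the optimal cube-root dependence on the kurtosis bound.

\appendix
\section{Moment calculations for the confidence set}
\subsection{Centering and reduction to squared innovations}\label{app:reduction}
We prove \eqref{eq:reduction}, with $B(p)=1$. If $\mu$ is known, let $X^h=X-\mu$ and $X^l=0$. Otherwise split $X-\mu=X^h+X^l$ by restricting both transfer functions to $|\lambda|\geq\pi/n$ and to $|\lambda|<\pi/n$. Put $V_t^h=\sum_kb_kX^h_{t-k}$, and define $V^l$ likewise. The spectral densities of $V^h$ and $V^l$ are bounded by those of $X^h$ and $X^l$, denoted $f^h$ and $f^l$.

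For $j\neq0$, and also for $j=0$ if $\mu$ is known, $m_j=n^{-1}\int|D_n(\lambda-\omega_j)|^2f$. Since $|D_n|\geq2n/\pi$ on $[-\pi/n,\pi/n]$, the mass of $f^h$ within $\pi/n$ of $\omega_j$ is at most $Cm_j/n$ for every $j$. Let $\Sigma_h$ be the $n\times n$ covariance matrix of either $X^h$ or $V^h$. With $|j-k|$ denoting circular distance,
\begin{equation}\label{eq:high}
 \int f^h\leq\frac{CJ_1}{\sqrt n},\qquad
 \|\Sigma_h\|_F^2\leq\iint|D_n(\lambda-\lambda')|^2f^h(\lambda)f^h(\lambda')
 \leq C\sum_{j,k}\frac{m_jm_k}{(1+|j-k|)^2}\leq CJ_2^2 .
\end{equation}
For $|\lambda|<\pi/n$, we have $|D_n(\lambda-\omega_1)|\geq cn^2|\lambda|$. Therefore
\begin{equation}\label{eq:low}
 \int n^2\lambda^2f^l\leq Cm_1/n .
\end{equation}
Expanding $e^{it\lambda}$ in the spectral representation gives $X_t^l=\sum_{k\geq0}\chi_k(t/n)^k$. By \eqref{eq:low}, $\|\chi_k\|_{L^2}\leq C\pi^k(m_1/n)^{1/2}/k!$ for $k\geq1$. Centering removes the term $k=0$. The window average of $X^h$ has variance at most $CJ_2/n$. Consequently
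\[
 (u_t-X_t^h)_{1\leq t\leq n}=\sum_k\chi'_ky_k,\qquad \sum_k\|\chi'_k\|_{L^2}\leq CJ_2^{1/2},
\]
with nonrandom unit vectors $y_k$ and scalar variables $\chi'_k$. The same holds for $v_t-V^h_t$. Since $\|\Sigma_h\|\leq CJ_2$, the Cauchy--Schwarz inequality gives
\[
 \E\Bigl|\sum_te^{irt\omega_1}(u_tv_t-X_t^hV_t^h)\Bigr|\leq CJ_2,\qquad r=0,1 .
\]

The sum $\sum_te^{irt\omega_1}X_t^hV_t^h$ is a quadratic form in the independent variables $(\eps_j,\eta_j)$. Its mean is zero for $r=1$. For $r=0$ its mean is at most $CJ_2$ in absolute value, because $\E Q_p=0$. The squared Frobenius norm of its matrix is at most the product of the Frobenius norms of the two covariance matrices, and hence at most $CJ_2^2$. Its off-diagonal terms and centered Gaussian diagonal terms thus have second moment at most $CJ_2^2$. The remaining centered terms sum to $S_r$, where $h_j$ is the product of the coefficients of $\eps_{t-j}$ in $X_t^h$ and $V_t^h$. Finally, $\|h\|_1\leq\int f^h$. This proves \eqref{eq:reduction}.

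\subsection{Lower tails of the periodogram norms}\label{app:small}
Let $u^{[i]}\in\mathbb R^n$ be the vector of coefficients of a single innovation in $u$. Its high-frequency part has squared norm at most $\int f^h$. By \eqref{eq:low} and Cauchy--Schwarz, the low-frequency coefficients vary by at most $C\sqrt{m_1}/n$ across the window. Hence $\|u^{[i]}\|_2^2\leq C\sum_jm_j/n$.

We have $\widehat J_1/J_1=\sum I_j/\sum m_j$ and $\widehat J_2/J_2\geq\sum m_jI_j/\sum m_j^2$. Each right side has the form $\Xi=\|Le\|_2^2$, where $e$ lists all innovations and $\|L\|_F=1$. By Parseval's identity and the preceding bound, every column of $L$ has squared norm at most $C/\sqrt n$.

The characteristic function $\varphi_i$ of any innovation satisfies $|\varphi_i(y)|\leq1-y^2/2+\sqrt\kappa|y|^3/6\leq e^{-y^2/3}$ for $\kappa y^2\leq1$. Thus $|\varphi_i(y)|\leq\exp\{-(y^2-\kappa y^4)/3\}$ for all $y$. Let $Y=x^{-1/2}L^\top\zeta$, with $\zeta$ an independent standard normal vector. Then
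\[
 \E e^{-\Xi/(2x)}=\E\prod_i\varphi_i(Y_i)
 \leq e^{1/3}\E e^{-\|Y\|_2^2/3}+\PP\Bigl(\kappa\sum_iY_i^4>1\Bigr)
 \leq e^{1/3}\Bigl(1+\frac2{3x}\Bigr)^{-1/2}+\frac{C\kappa}{x^2\sqrt n}.
\]
Since $\PP(\Xi\leq x)\leq e^{1/2}\E e^{-\Xi/(2x)}$, this proves \eqref{eq:small}.

\section{Calculations for the lower bounds}
\subsection{Completion of a filter}\label{app:completion}
Put $r=\widetilde g/\sqrt f$ and $U(\lambda)=e^{iM\sin\lambda}$, and define a real filter $a$ by
\[
 \widetilde a=\sqrt f\,\frac{r+U}{1+\bar rU}
 =\widetilde g+\sqrt f\,(1-|r|^2)\sum_{k\geq1}(-\bar r)^{k-1}U^k .
\]
Then $|\widetilde a|^2=f$. For each $k\geq1$, the Fourier coefficients of $U^k$ tend to zero uniformly as $M\to\infty$, by van der Corput's lemma. The same holds after multiplication by any fixed integrable function, by approximation with trigonometric polynomials. The series converges geometrically, so $e=a-g$ satisfies $\sup_j|e_j|\to0$. It is bounded in $\ell^2$, and therefore tends weakly to zero. Its autocovariances consequently converge to those of $f-|\widetilde g|^2$.

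Write $\eps=\varsigma\eta+\eps'$, with $\varsigma>0$ and $\eps'$ centered and independent of $\eta$. The Lindeberg theorem shows that $(e*\eps')_{1\leq t\leq T}$ converges to $N\{0,(1-\varsigma^2)\Sigma(f-|\widetilde g|^2)\}$. The limit is independent of $g*\eps'$, since any fixed finite set of innovations contributes negligibly to $e*\eps'$. The independent vector $\varsigma\,a*\eta$ has the fixed nondegenerate law $N\{0,\varsigma^2\Sigma(f)\}$. Convolution with this law turns weak convergence into pointwise convergence of densities. Scheff\'e's lemma proves Lemma~\ref{lem:completion}.

\subsection{Spikes as a change of variance}\label{app:spikes}
We prove \eqref{eq:spikes}. Constants in $O(\cdot)$ may depend on $\kappa$ and $\ell$. Given $\mathcal F$, the spikes have independent signs $e_i$ and independent positions $t_i$, each uniform in its block. Let $w_i$ be the supremum of $|w\{(t-j)/N\}|$ over $1-m\leq t\leq T$ and $j$ in the block of spike $i$. The $\mathcal F$-measurable sum $\sum_iw_i$ has expectation $O(\nu N)=O(1)$. It suffices to prove uniform convergence on events where this sum is bounded. All expectations below are conditional on $\mathcal F$.

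Given the spikes, $Z=L\xi$ for a matrix $L$. By \eqref{eq:qcov}, $\Gamma=LL^\top=\sum_{i,j}\Gamma^{ij}$, where
\[
 \Gamma^{ij}_{tt'}=\frac{s^2e_ie_j}N\,w\Bigl(\frac{t-t_i}N\Bigr)w\Bigl(\frac{t'-t_j}N\Bigr)
 \mathbf 1\{t-t'\equiv t_i-t_j\bmod N\}.
\]
Each $\Gamma^{ij}$ has at most one nonzero entry in each row and column. Hence $\|\Gamma\|=O(T^{-1/2})$ and $\|\Gamma\|_F=O(1)$. The diagonal matrix $\Lambda=\sum_i\Gamma^{ii}$ has mean $\Delta$. Since $w$ is Lipschitz, $\|\Lambda-\Delta\|_F=O(m/N)$.

Let primes denote a conditionally independent copy of the spikes and of $\xi$. The trace $\tr(\Gamma^{ij}\Gamma'^{kl})$ is $O(w_iw_jw_kw_l)$, and it vanishes unless $t_i-t_j\equiv t'_l-t'_k\pmod N$. If $i\neq j$ or $k\neq l$, this congruence has probability at most $1/m$. Thus $\tr(\Gamma\Gamma')$ is bounded, and
\begin{equation}\label{eq:overlap}
 \E|\tr(\Gamma\Gamma')-\tr\Delta^2|\to0 .
\end{equation}

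Let $\zeta,\zeta'$ be independent $N(0,\Delta)$ vectors. The squared $L^2\{N(0,I)\}$ distance between the likelihood ratios of $\eta+Z$ and $\eta+\zeta$ is
\[
 \E e^{\langle Z,Z'\rangle}-2\E e^{\langle Z,\zeta\rangle}+\E e^{\langle\zeta,\zeta'\rangle}.
\]
The inequality $\cosh x\leq e^{x^2/2}$ allows $\xi$ and then $\xi'$ to be replaced by standard normal vectors in an upper bound for the first term. That term is therefore at most $\E\det(I-\Gamma\Gamma')^{-1/2}=e^{\tr\Delta^2/2}+o(1)$, by \eqref{eq:overlap} and the norm bounds. Jensen's inequality gives $\E e^{\langle Z,\zeta\rangle}=\E e^{Z^\top\Delta Z/2}\geq e^{\tr\Delta^2/2}$. The last term is $\det(I-\Delta^2)^{-1/2}=e^{\tr\Delta^2/2}+o(1)$. The distance tends to zero, which proves \eqref{eq:spikes}.

\subsection{A determinant inequality}
\begin{lemma}\label{lem:det}
There are absolute constants $\vartheta_0,C>0$ with the following property. Let $H$ be a real symmetric matrix with zero diagonal and $\|H\|\leq\vartheta_0$. Let the $\delta_i$ be independent and uniform on $[-d,d]$, with $d\leq1$. Then
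\[
 \E\det\{I-\diag(\delta)H\}^{-1/2}\leq2\exp\Bigl(C\sum_{i,j}H_{ij}^4\Bigr).
\]
\end{lemma}
\begin{proof}
The Maurey--Pisier inequality \cite{Pisier} states that $\E\chi\{F(\zeta)-\E F(\zeta)\}\leq\E\chi\{\frac\pi2\langle\nabla F(\zeta),\zeta'\rangle\}$ for convex $\chi$, Lipschitz $F$, and independent standard normal vectors $\zeta,\zeta'$. Each $\delta_i$ is a $1$-Lipschitz function of a standard normal variable. For functions of $\delta$, we therefore have
\begin{equation}\label{eq:pisier}
 \E|F-\E F|^k\leq C\,\E\|\nabla F\|_2^k\quad(k=2,4),\qquad
 \E e^{F-\E F}\leq\E e^{2\|\nabla F\|_2^2}.
\end{equation}
Also $\E e^{(F-\E F)^2}\leq2$ if the Lipschitz constant of $F$ is sufficiently small. Integration by parts gives
\begin{equation}\label{eq:ibp}
 \frac d{dt}\E F(t\delta)=t\,\E\sum_k\frac{d^2-\delta_k^2}2(\partial_k^2F)(t\delta).
\end{equation}

Put $\Theta(\delta)=-\frac12\log\det\{I-\diag(\delta)H\}$ and $M(\delta)=H\{I-\diag(\delta)H\}^{-1}$. The matrix $M$ is symmetric, with $\|M\|\leq\varrho=2\vartheta_0$. Its entrywise square satisfies $\|M\circ M\|\leq\varrho^2$. Differentiation gives
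\[
 \partial_k\Theta=\tfrac12M_{kk},\quad \partial_k^2\Theta=\tfrac12M_{kk}^2,\quad
 \partial_kM_{ij}=M_{ik}M_{kj},\quad \partial_k^2M_{ij}=2M_{ik}M_{kk}M_{kj}.
\]
Define
\[
 x=\sup_{0\leq t\leq1}\E\sum_kM_{kk}(t\delta)^2,\qquad
 y=\sup_{0\leq t\leq1}\E\sum_{i,j}M_{ij}(t\delta)^4,\qquad y_0=\sum_{i,j}H_{ij}^4 .
\]
By \eqref{eq:ibp}, $\E\Theta\leq x$ and $\|\E M(t\delta)-H\|_F\leq\varrho^2\sqrt x$. By \eqref{eq:pisier}, at the argument $t\delta$,
\[
 \sum_k\Var M_{kk}\leq Cy,\qquad
 \sum_{i,j}\E|M_{ij}-\E M_{ij}|^4\leq C\,\E\|(M\circ M)^2\|_F^2\leq C\varrho^4y .
\]
The diagonal of $H$ is zero, and the entries of $\E M-H$ are at most one in absolute value. It follows that
\[
 x\leq Cy+\varrho^4x,\qquad y\leq C(y_0+\varrho^4x+\varrho^4y).
\]
For small $\varrho$, these inequalities give $x\leq Cy_0$.

The function $F=(\sum_kM_{kk}^2)^{1/2}=2\|\nabla\Theta\|_2$ is $\varrho^2$-Lipschitz, because the Jacobian of $(M_{kk})_k$ is $M\circ M$. Hence
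\[
 \E e^\Theta\leq e^x\,\E e^{F^2/2}\leq e^{x+(\E F)^2}\,\E e^{(F-\E F)^2}\leq2e^{2x}.\qedhere
\]
\end{proof}

\subsection{The second moment for a fixed innovation law}\label{app:contiguity}
We prove \eqref{eq:chi}. By Fatou's lemma, it suffices to give a uniform bound when all but finitely many $\delta_j$ are set to zero. Put $L(\xi)=\Sigma^{-1/2}L_g$, so that $\|L(\xi)\|^2\leq\vartheta$. Let $(\xi',\delta')$ be an independent copy of $(\xi,\delta)$, and put $O=L(\xi)^\top L(\xi')$. Gaussian integration gives
\[
 \E_{P_0}(d\overline P/dP_0)^2
 =\E\det\{I-\diag(\delta)\,O\diag(\delta')\,O^\top\}^{-1/2}.
\]
The determinant equals $\det\{I-\diag(\delta,\delta')H\}$ with
$H=\bigl(\begin{smallmatrix}0&O\\O^\top&0\end{smallmatrix}\bigr)$.
For $\vartheta\leq\vartheta_0$, Lemma~\ref{lem:det} bounds the expectation by $2\E\exp(C\sum_{i,j}O_{ij}^4)$.

Fix $\xi'$, and replace $\xi$ in \eqref{eq:phase} by an arbitrary real vector $x$. Parseval's identity over one period and the boundedness of $\sum_{l\in\mathbb Z}w(\cdot+l)^2$ give $\|q(x)\|_2^2\leq C\|x\|_2^2/N$. Each column of $L(x)$ therefore has squared norm at most $C\vartheta\|x\|_2^2/T$, and $\|L(x)\|_F^2\leq C\vartheta\|x\|_2^2$. Consequently
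\begin{equation}\label{eq:flat}
 \max_{i,j}|O_{ij}(x)|\leq C\vartheta T^{-1/2}\|x\|_2,\qquad
 \|O(x)\|_F\leq C\vartheta\|x\|_2 .
\end{equation}
The seminorm $F(x)=\{\sum_{i,j}O_{ij}(x)^4\}^{1/4}$ is thus $C\vartheta T^{-1/4}$-Lipschitz, and $F(\xi)\leq C\vartheta T^{1/4}$. Each $O_{ij}$ is linear in $x$, so \eqref{eq:flat} also gives $\E_\xi O_{ij}^2\leq C\vartheta^2/T$ and $\sum_{i,j}\E_\xi O_{ij}^2\leq C\vartheta^2T$. Hence
\[
 \E_\xi F^4\leq3\sum_{i,j}(\E_\xi O_{ij}^2)^2\leq C\vartheta^4 .
\]

A convex $1$-Lipschitz function of independent signs exceeds its median by $y$ with probability at most $2e^{-y^2/16}$ \cite{Talagrand}. It follows that
\[
 \PP_\xi(F>C\vartheta+y)\leq2\exp(-c\sqrt T\,y^2/\vartheta^2)\leq2\exp(-c'y^4/\vartheta^4)
\]
for $0\leq y\leq C\vartheta T^{1/4}$, and the probability is zero for larger $y$. For a sufficiently small absolute $\vartheta$, $\E_\xi e^{CF^4}$ is therefore bounded uniformly in $T$ and $\xi'$. This proves \eqref{eq:chi}.
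\end{document}
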